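\documentclass{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\O{\Omega}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\tto{\rightrightarrows}
\def\gph{\operatorname{gph}}
\def\la{\langle}
\def\ra{\rangle}
\def\hN{\widehat N}

\title{Calculus Rules for Conic Contingent Coderivatives\\ on Nonconvex Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} Mordukhovich, Wu and Yang proved chain and sum rules for conic contingent coderivatives relative to convex sets and proposed relaxing the convexity assumption. We study how far this can be done for closed subsets of Euclidean spaces. The chain rule holds at all points of a set if and only if the set is Clarke regular. For nearly radial sets, which include semialgebraic ones, the same condition characterizes the sum rule with a Lipschitz-like summand when one unconstrained scalar variable is allowed. Without that variable, the rule still forces convex contingent cones on nearly radial sets, and regularity outside a finite set on semialgebraic ones. For closed cones and for connected finite unions of polyhedra, convexity cannot be relaxed in either rule. The sum rule under the coderivative qualification condition holds on super-regular sets but fails on some Clarke regular semialgebraic sets.

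\section{Introduction}

This paper concerns the limits of {\it generalized differential calculus relative to a constraint set}. To study the Lipschitz-like property of a multifunction relative to a set $\O$, Mordukhovich, Wu and Yang \cite{MWY} introduced the {\it conic contingent coderivatives}, which retain only those normals to the graph whose first component is tangent to $\O$. For closed convex $\O$ they proved a chain rule in reflexive spaces and a sum rule in Hilbert spaces \cite[Theorems~5.4 and 6.5]{MWY}. Their concluding section proposes removing convexity. This would matter for applications, since complementarity, switching, sparsity and rank constraints are all nonconvex.

We work with closed sets in Euclidean spaces, where the main obstructions already appear. For the {\it chain rule} we obtain a complete answer. We attach to each $x\in\O$ a number $\theta(x)\ge0$ that vanishes exactly when $\O$ is Clarke regular at $x$. The chain rule holds at $\ox$ if and only if $\theta(\ox)=0$ and $\theta(x)\to0$ as $x\to\ox$ (Theorem~\ref{chain}).

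For the {\it sum rule with a Lipschitz-like summand}, the same condition is sufficient if $\O$ is nearly radial around $\ox$. It is necessary, for every closed $\O$, if the rule is required on $\O\times\R$ (Theorem~\ref{cylinder}). Necessary conditions on $\O$ itself are harder to find. We show that the rule forces the contingent cone to be convex or a reentrant planar sector, and that the second possibility is excluded at nearly radial points (Theorem~\ref{convex}). Consequently both rules fail at the vertex of every nonconvex closed cone, and somewhere on every connected nonconvex finite union of polyhedra.

The {\it general sum rule}, under the coderivative qualification condition, is more demanding. We prove it on super-regular sets (Theorem~\ref{super}). On the horn $\{(t,t^2w)\mid t\ge0,\ w\in Q\}$ over a compact, semialgebraic, Clarke regular set $Q$, the first two rules always hold, whereas the general sum rule holds at the tip only for convex $Q$ (Theorem~\ref{horn}).

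The closest earlier work is \cite{MWY}, together with the calculus in the revised version of \cite{MWY2}. Both rely on a continuity property of tangent cones to convex sets. The relative constructions of \cite{QTY} also concern convex sets. The projectional coderivative of \cite{Meng}, whose calculus is developed in \cite{Yao}, is a different object, obtained by projecting normals rather than discarding them. We know of no earlier necessary conditions on a nonconvex set for the rules of \cite{MWY}. Our sufficiency proofs use the standard decoupling of variables by a quadratic penalty; see \cite{CIL,M}. For the chain rule, sufficiency is a modest extension of the argument in \cite{MWY}, because inner semicontinuity of tangent cones is a classical description of Clarke regularity \cite[Chapter~6]{RW}. Nearly radial and super-regular sets are taken from \cite{LP} and \cite{LLM}.

Section~\ref{sec:pre} fixes the three rules and the basic tools. Sections~\ref{sec:chain} and \ref{sec:lip} treat the chain rule and the sum rule with a Lipschitz-like summand. Section~\ref{sec:convex} derives convexity of contingent cones, Section~\ref{sec:general} treats the general sum rule, and Section~\ref{sec:conc} lists what remains open.

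\section{Regularity Defect and Preliminaries}\label{sec:pre}

All spaces are finite-dimensional and Euclidean, with norm $|\cdot|$ and closed unit ball $\B$. They are identified with their duals, and products carry the Euclidean norm. Throughout, $\O$ is a nonempty {\it closed} subset of $X$. For $w\in\Gamma$ we write $T(w;\Gamma)$ for the contingent cone and put
$$
\hN_\ve(w;\Gamma):=\Big\{w^*\;\Big|\;\limsup_{w'\to w,\ w'\in\Gamma}\frac{\la w^*,w'-w\ra}{|w'-w|}\le\ve\Big\}.
$$
Each $w^*\in\hN_\ve(w;\Gamma)$ satisfies $\la w^*,h\ra\le\ve|h|$ for $h\in T(w;\Gamma)$. The regular normal cone $\hN:=\hN_0$ is the polar of the contingent cone. The limiting normal cone $N(\cdot;\Gamma)$ is obtained by closing the graph of $\hN(\cdot;\Gamma)$. When $\Gamma=\O$ we write $T(x)$, $\hN(x)$ and $N(x)$. If $u$ is a nearest point of $\O$ to $z$, then $z-u\in\hN(u)$.

In finite dimensions the normal and mixed conic contingent coderivatives coincide. By \cite[Lemma~4.3]{MWY} they can be described as follows, where $\gph S|_\O:=\gph S\cap(\O\times Y)$.

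\begin{definition}\label{cod}
Let $S\colon X\tto Y$ and $(\ox,\oy)\in\gph S|_\O$. The {\sc conic contingent coderivative} $D^*_\O S(\ox|\oy)(y^*)$ consists of those $x^*$ for which there are positive $\ve_k\to0$, points $(x_k,y_k)\to(\ox,\oy)$ of $\gph S|_\O$, and $(x_k^*,y_k^*)\to(x^*,y^*)$ with
\begin{equation}\label{seq}
(x_k^*,-y_k^*)\in\hN_{\ve_k}\big((x_k,y_k);\gph S|_\O\big),\qquad x_k^*\in T(x_k).
\end{equation}
\end{definition}

The last condition in \eqref{seq} may be replaced by $d(x_k^*,T(x_k))\to0$, since moving $x_k^*$ slightly only increases $\ve_k$ slightly. For $\O=X$ we recover the usual limiting coderivative $D^*S$. For a real function $f$ we put $\partial_\O f(\ox):=D^*_\O f(\ox|f(\ox))(1)$.

Recall that $S$ is {\it Lipschitz-like relative to} $\O$ around $(\ox,\oy)$ with constant $\kappa$ if there is a neighborhood $W$ of $\oy$ such that $S(x')\cap W\subset S(x)+\kappa|x-x'|\B$ for all $x,x'\in\O$ near $\ox$. In that case, for large $k$ in \eqref{seq}, the graph has a tangent vector $(x_k^*,h_k)$ at $(x_k,y_k)$ with $|h_k|\le\kappa|x_k^*|$. Hence $|x_k^*|\le\kappa|y_k^*|+(1+\kappa)\ve_k$, and
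\begin{equation}\label{bound}
|x^*|\le\kappa|y^*|\quad\mbox{whenever }x^*\in D^*_\O S(\ox|\oy)(y^*).
\end{equation}

Next we state the finite-dimensional forms of Theorems~5.4(i) and 6.5 and Corollary~6.6 of \cite{MWY} as properties of $\O$. All graphs in the following definition are assumed locally closed around the reference points.

\begin{definition}\label{rules}
Let $\ox\in\O$.

{\bf(i)} The {\sc chain rule} holds on $\O$ at $\ox$ if
\begin{equation}\label{C}
D^*_\O(S_2\circ S_1)(\ox|\oz)(z^*)\subset D^*_\O S_1(\ox|\oy)\circ D^*S_2(\oy|\oz)(z^*)\quad\mbox{for all }z^*
\end{equation}
whenever $S_1\colon X\tto Y$, $S_2\colon Y\tto Z$, $\oy\in S_1(\ox)$ and $\oz\in S_2(\oy)$ satisfy two conditions. The first is inner semicontinuity: for any $(x_k,z_k)\to(\ox,\oz)$ in $\gph(S_2\circ S_1)|_\O$ there are $y_k\in S_1(x_k)\cap S_2^{-1}(z_k)$ with $y_k\to\oy$. The second is
\begin{equation}\label{QC1}
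\big[y^*\in D^*S_2(\oy|\oz)(0),\ \ 0\in D^*_\O S_1(\ox|\oy)(y^*)\big]\Longrightarrow y^*=0.
\end{equation}

{\bf(ii)} The {\sc general sum rule} holds on $\O$ at $\ox$ if
\begin{equation}\label{S}
D^*_\O(S_1+S_2)(\ox|\oy)(y^*)\subset D^*_\O S_1(\ox|\oy_1)(y^*)+D^*_\O S_2(\ox|\oy_2)(y^*)\quad\mbox{for all }y^*
\end{equation}
whenever $S_i\colon X\tto Y$, $\oy_i\in S_i(\ox)$ and $\oy=\oy_1+\oy_2$ satisfy two conditions. The first is inner semicontinuity: for any $(x_k,y_k)\to(\ox,\oy)$ in $\gph(S_1+S_2)|_\O$ there are $y_{ik}\in S_i(x_k)$ with $y_{ik}\to\oy_i$ and $y_{1k}+y_{2k}=y_k$. The second is
\begin{equation}\label{QC2}
D^*_\O S_1(\ox|\oy_1)(0)\cap\big(-D^*_\O S_2(\ox|\oy_2)(0)\big)=\{0\}.
\end{equation}

{\bf(iii)} The {\sc Lipschitzian sum rule} is the rule in {\rm(ii)} with \eqref{QC2} replaced by the assumption that $S_2$ is Lipschitz-like relative to $\O$ around $(\ox,\oy_2)$.
\end{definition}

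By \eqref{bound}, the general sum rule implies the Lipschitzian one. The inner semicontinuity in (ii) is automatic when $S_2$ is a continuous function.

For $x\in\O$ and $v\in X$ define
$$
\rho(x;v):=\max\{\la n,v\ra\mid n\in N(x)\cap\B\},\qquad\theta(x):=\max\{\rho(x;v)\mid v\in T(x)\cap\B\}.
$$
The function $\rho$ is nonnegative, sublinear in $v$, and jointly upper semicontinuous. We call $\theta$ the {\it regularity defect}. It vanishes at $x$ exactly when $N(x)=\hN(x)$, that is, when $\O$ is {\it Clarke regular} at $x$. In that case $T(x)$ is convex \cite[Chapter~6]{RW}.

\begin{definition}\label{sets}
The set $\O$ is:

{\bf(i)} {\sc asymptotically regular} at $\ox$ if $\theta(x_k)\to0$ for every sequence $x_k\to\ox$ in $\O$, the constant sequence included;

{\bf(ii)} {\sc nearly radial} at $\ox$ if $d(\ox-u,T(u))=o(|u-\ox|)$ as $u\to\ox$ in $\O$;

{\bf(iii)} {\sc super-regular} at $\ox$ if for each $\gamma>0$ we have $\rho(u;u'-u)\le\gamma|u'-u|$ for all $u,u'\in\O$ sufficiently close to $\ox$.
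\end{definition}

Semialgebraic sets are nearly radial at every point \cite{LP}, and a closed cone is clearly nearly radial at the origin. Convex and prox-regular sets are super-regular \cite{LLM}. Pairing $\ox-u$ with regular normals and then passing to limiting ones shows that (ii) implies
\begin{equation}\label{radial}
\rho(u;\ox-u)=o(|u-\ox|)\quad\mbox{as }u\to\ox\mbox{ in }\O.
\end{equation}

The next two lemmas are standard. We include their short proofs.

\begin{lemma}\label{dist}
We have $d(v,T(x))\le\rho(x;v)$ for all $x\in\O$ and $v\in X$.
\end{lemma}
\begin{proof}
Let $\phi(t):=d(x+tv,\O)$, and let $u_t$ be a nearest point of $\O$ to $x+tv$. Suppose that $\phi$ is differentiable at $t>0$. If $\phi(t)=0$, then $\phi'(t)=0$. Otherwise $\phi(s)\le|x+sv-u_t|$ with equality at $s=t$, so
\begin{equation}\label{der}
\phi'(t)=\la x+tv-u_t,v\ra/\phi(t)\le\rho(u_t;v).
\end{equation}
Integration and upper semicontinuity give $\limsup_{t\downarrow0}\phi(t)/t\le\rho(x;v)$. Any cluster point of the bounded family $(u_t-x)/t$ as $t\downarrow0$ therefore lies in $T(x)$ and within $\rho(x;v)$ of $v$.
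\end{proof}

\begin{lemma}\label{decouple}
Let $L$ be a linear operator, let $\Gamma$ be locally closed around $w\in\Gamma\cap\ker L$, let $w^*\in\hN_\ve(w;\Gamma\cap\ker L)$, and let $\sigma>\ve$. There are $w_\tau\in\Gamma$ with $w_\tau\to w$ as $\tau\downarrow0$ such that, for small $\tau$,
\begin{equation}\label{dec}
w^*-\frac1\tau L^*Lw_\tau\in\hN_\sigma(w_\tau;\Gamma),\qquad\sigma|w_\tau-w|+\frac{|Lw_\tau|^2}{2\tau}\le\la w^*,w_\tau-w\ra.
\end{equation}
\end{lemma}
\begin{proof}
Put $\psi(w'):=\sigma|w'-w|-\la w^*,w'-w\ra$. Choose a closed ball $V$ centered at $w$ such that $\Gamma\cap V$ is compact and $\psi>0$ on $(\Gamma\cap V\cap\ker L)\setminus\{w\}$. Let $w_\tau$ minimize $\psi+|L\cdot|^2/(2\tau)$ on $\Gamma\cap V$. Comparison with $w$ gives the inequality in \eqref{dec}. Thus every cluster point of $w_\tau$ lies in $\ker L$ and has $\psi\le0$, so it equals $w$. For small $\tau$ the minimizer is interior to $V$, and its minimality gives the inclusion in \eqref{dec}.
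\end{proof}

\section{Characterization of the Chain Rule}\label{sec:chain}

We first convert a failure of asymptotic regularity into a countable compact set. This set will serve as a graph both here and in Section~\ref{sec:lip}.

\begin{lemma}\label{graph}
Suppose that $\O$ is not asymptotically regular at $0\in\O$. Then there are $n,v\in X$ with $|n|=1$ and $\la n,v\ra>2$, and a compact set $\Gamma\subset\O\times\R\times\R$ containing the origin, with the following properties.

{\bf(i)} Let $(u_m,s_m,t_m)\to0$ in $\Gamma$ and $\ve_m\to0$. If
$$
(u_m^*,s_m^*,t_m^*)\in\hN_{\ve_m}\big((u_m,s_m,t_m);\Gamma\big),\quad u_m^*\in T(u_m),\quad u_m^*\to p,\quad t_m^*\to-1,
$$
then $\la n,p\ra\le0$.

{\bf(ii)} There are $(x_j,r_j)\to0$ and $v_j\in T(x_j)$ with $v_j\to v$ such that $(v_j,-1)$ is a regular normal at $(x_j,r_j)$ to $\{(u,t+2|s|)\mid(u,s,t)\in\Gamma\}$.

{\bf(iii)} Every $(u,s,t)\in\Gamma$ satisfies $|(s,t)|\le2\,\big|t+2|s|\big|$, and $(x_j,0,r_j)\in\Gamma$ for all $j$.
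\end{lemma}
\begin{proof}
By assumption, there are $x_j\to0$ in $\O$, unit vectors $n_j\in N(x_j)$, and $v_j\in T(x_j)\cap\B$ with $\la n_j,v_j\ra$ bounded away from zero. After rescaling $v_j$ and passing to a subsequence, we may assume that $n_j\to n$, $v_j\to v$, $\la n,v\ra>2$ and $|x_j|\le16^{-j}$. The points $x_j$ need not be distinct.

For $j,k\ge1$ put $r_j:=-4^{-j}$ and $s_{jk}:=4^{-j-k}$. Choose $x_{jk}\in\O$ and $n_{jk}\in\hN(x_{jk})$ with $|x_{jk}-x_j|\le s_{jk}^2$ and $|n_{jk}-n_j|\le1/j$. Let $\Gamma$ consist of the origin and the points
$$
c_j:=(x_j,0,r_j),\qquad c_{jk}^\pm:=(x_{jk},\pm s_{jk},r_j-s_{jk}).
$$
This set is compact, and (iii) follows from $s_{jk}\le|r_j|/4$.

The vector $(0,0,-1)$ is tangent to $\Gamma$ at the origin, and both vectors $(0,\pm1,-1)$ are tangent at $c_j$. So the last component of an $\ve$-normal at any of these points is at least $-\sqrt2\ve$. The base points in (i) are therefore eventually of the form $c_{jk}^\pm$, with $j\to\infty$. At such points $\la n_{jk},u_m^*\ra\le0$, and (i) follows in the limit.

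Near $(x_j,r_j)$, the set in (ii) consists of this point and points $(x_{jk},r_j+s_{jk})$. Its contingent cone there is $\{0\}\times\R_+$, which proves (ii).
\end{proof}

\begin{theorem}\label{chain}
Let $\O\subset X$ be closed. The chain rule holds on $\O$ at $\ox$ if and only if $\O$ is asymptotically regular at $\ox$. In particular, it holds at all points of $\O$ if and only if $\O$ is Clarke regular at all its points.
\end{theorem}
\begin{proof}
Suppose that $\O$ is not asymptotically regular at $\ox=0$, and take $n,v,\Gamma$ from Lemma~\ref{graph}. Let $S_1\colon X\tto\R^2$ have graph $\Gamma$, and let $S_2(s,t):=t+2|s|$. Part (iii) of the lemma gives inner semicontinuity at the origin. Condition \eqref{QC1} holds because $S_2$ is Lipschitz. By part (ii),
$$
v\in D^*_\O(S_2\circ S_1)(0|0)(1).
$$
On the other hand, $D^*S_2(0|0)(1)\subset\R\times\{1\}$. So by part (i), every $p$ in the right-hand side of \eqref{C} with $z^*=1$ satisfies $\la n,p\ra\le0$. Thus \eqref{C} fails.

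Conversely, assume asymptotic regularity, and let $x^*$ belong to the left-hand side of \eqref{C}. Take $\ve_k$, $(x_k,z_k)$ and $(x_k^*,z_k^*)$ as in Definition~\ref{cod}, and take $y_k\to\oy$ from the inner semicontinuity assumption. For each large $k$, apply Lemma~\ref{decouple} with $\sigma=2\ve_k$ to
$$
\Gamma=\gph S_1|_\O\times\gph S_2,\quad L(u,s,s',z)=s-s',\quad w=(x_k,y_k,y_k,z_k),\quad w^*=(x_k^*,0,0,-z_k^*).
$$
Choosing $\tau$ small enough, we obtain $q_k\in Y$ and a point $(u_k,s_k,s_k',z_k')\in\Gamma$ within $\ve_k$ of $w$ such that
$$
(x_k^*,-q_k)\in\hN_{2\ve_k}\big((u_k,s_k);\gph S_1|_\O\big),\qquad(q_k,-z_k^*)\in\hN_{2\ve_k}\big((s_k',z_k');\gph S_2\big).
$$
By upper semicontinuity we may also require $\rho(u_k;x_k^*)\le\rho(x_k;x_k^*)+\ve_k$. Lemma~\ref{dist} then gives
$$
d(x_k^*,T(u_k))\le\theta(x_k)|x_k^*|+\ve_k\to0.
$$
If $\{q_k\}$ were unbounded, division by $|q_k|$ would produce in the limit a unit vector violating \eqref{QC1}. Hence $\{q_k\}$ has a cluster point $q$. It satisfies $q\in D^*S_2(\oy|\oz)(z^*)$ and $x^*\in D^*_\O S_1(\ox|\oy)(q)$.
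\end{proof}

\section{Lipschitzian Sum Rule on Nearly Radial Sets}\label{sec:lip}

The sum rule separates two copies $u,u'$ of the constrained variable, and the resulting multiplier is proportional to $u'-u$. On a convex set this chord is tangent at $u$. On a nonconvex set it need not be, even approximately. We use the Lipschitz-like property to keep both points within $O(\tau)$ of the base point $x$. This lets us replace the chord by the two-step path from $u$ through $x$ to $u'$.

We first record the decoupling used here and in Section~\ref{sec:general}. Let $x^*$ belong to the left-hand side of \eqref{S}. Take $\ve_k$, $(x_k,y_k)$ and $(x_k^*,y_k^*)$ as in Definition~\ref{cod}, and take $y_{ik}\to\oy_i$ from the inner semicontinuity assumption. For large $k$ put
$$
\Gamma=\gph S_1|_\O\times\gph S_2|_\O,\qquad L(u,s,u',s')=u-u',
$$
$$
w_k=(x_k,y_{1k},x_k,y_{2k}),\qquad w_k^*=(x_k^*,-y_k^*,0,-y_k^*).
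$$
The map $(u,s,u',s')\mapsto(u,s+s')$ has norm $\sqrt2$ and sends $\Gamma\cap\ker L$ into $\gph(S_1+S_2)|_\O$. Hence $w_k^*\in\hN_{2\ve_k}(w_k;\Gamma\cap\ker L)$. Lemma~\ref{decouple} with $\sigma=4\ve_k$ gives points $w_{k\tau}=(u,s,u',s')$ tending to $w_k$ as $\tau\downarrow0$. With $p:=(u'-u)/\tau$, they satisfy
\begin{equation}\label{split}
(x_k^*+p,-y_k^*)\in\hN_{4\ve_k}\big((u,s);\gph S_1|_\O\big),\qquad(-p,-y_k^*)\in\hN_{4\ve_k}\big((u',s');\gph S_2|_\O\big).
\end{equation}
To prove \eqref{S}, it suffices to choose $\tau=\tau_k$ so that $|w_{k\tau}-w_k|\le\ve_k$, the vectors $p$ remain bounded, and
\begin{equation}\label{goal}
\rho(u;x_k^*+p)+\rho(u';-p)\to0\quad\mbox{as }k\to\infty.
\end{equation}
Indeed, Lemma~\ref{dist} then allows us to pass to the limit in \eqref{split} along a subsequence.

\begin{lemma}\label{suff}
If $\O$ is asymptotically regular at $\ox$ and nearly radial at all its points near $\ox$, then the Lipschitzian sum rule holds on $\O$ at $\ox$.
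\end{lemma}
\begin{proof}
Enlarging $\ve_k$, we may assume that $\theta(x_k)\le\ve_k^2$. Fix a large $k$, and let $\kappa$ be a Lipschitz-like constant for $S_2$. For $w'=(u,s,u',s')\in\Gamma$ near $w_k$, there is $s''\in S_2(u)$ with $|s''-s'|\le\kappa|u-u'|$. The point $w'':=(u,s,u,s'')$ lies in $\Gamma\cap\ker L$ and within $(1+\kappa)|u-u'|$ of $w'$. Since $\la w_k^*,w''-w_k\ra\le3\ve_k|w''-w_k|$ when $w'$ is close enough to $w_k$, we get
$$
\la w_k^*,w'-w_k\ra\le3\ve_k|w'-w_k|+M|u-u'|,\qquad M:=(1+\kappa)\sup_j(3\ve_j+|w_j^*|).
$$
Combining this with \eqref{dec} gives, for small $\tau$,
$$
\ve_k|w_{k\tau}-w_k|+\frac{|u-u'|^2}{2\tau}\le M|u-u'|.
$$
It follows that $|p|\le2M$ and $|w_{k\tau}-w_k|\le M^2\tau/(2\ve_k)$.

Keeping $k$ fixed, choose a sequence $\tau\downarrow0$ along which $(u-x_k)/\tau\to a$ and $(u'-x_k)/\tau\to a'$. Both limits lie in $T(x_k)$ and have norm at most $M^2/(2\ve_k)$. Sublinearity gives
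$$
\rho(u;x_k^*+p)\le\rho(u;x_k^*)+\rho\Big(u;\frac{u'-x_k}{\tau}\Big)+\rho\Big(u;\frac{x_k-u}{\tau}\Big).
$$
The last term tends to zero by \eqref{radial}, applied at $x_k$. So the upper limit of the left-hand side along our sequence is at most
$$
\rho(x_k;x_k^*)+\rho(x_k;a')\le\ve_k^2|x_k^*|+M^2\ve_k/2.
$$
In the same way, the upper limit of $\rho(u';-p)$ is at most $\rho(x_k;a)\le M^2\ve_k/2$. Taking $\tau_k$ far enough along the sequence yields \eqref{goal}.
\end{proof}

\begin{theorem}\label{cylinder}
Let $\O$ be closed and nearly radial at all its points near $\ox$. The following are equivalent:

{\bf(i)} $\O$ is asymptotically regular at $\ox$.

{\bf(ii)} The chain rule holds on $\O$ at $\ox$.

{\bf(iii)} The Lipschitzian sum rule holds on $\O\times\R$ at $(\ox,0)$.\\[0.5ex]
Implication {\rm(iii)}$\Longrightarrow${\rm(i)} holds for every closed set $\O$.
\end{theorem}
\begin{proof}
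Theorem~\ref{chain} gives (i)$\Longleftrightarrow$(ii). The contingent and limiting normal cones to $\O\times\R$ are $T(x)\times\R$ and $N(x)\times\{0\}$. Thus this product inherits asymptotic regularity and near radiality, and Lemma~\ref{suff} gives (i)$\Longrightarrow$(iii).

Suppose that (i) fails at $\ox=0$, and take $n,v,\Gamma$ from Lemma~\ref{graph}. Let $S_1\colon X\times\R\tto\R$ have graph $\Gamma$, and put $S_2(u,s):=2|s|$. Parts (ii) and (iii) of that lemma show that $(v_j,0,-1)$ is a regular normal to $\gph(S_1+S_2)$ at $(x_j,0,r_j)$. Hence $(v,0)\in D^*_{\O\times\R}(S_1+S_2)(0|0)(1)$. If \eqref{S} held, then part (i) of the lemma and \eqref{bound} would give $v=p+q$ with $\la n,p\ra\le0$ and $|q|\le2$. This contradicts $\la n,v\ra>2$.
\end{proof}

\section{Convexity of Contingent Cones via the Sum Rule}\label{sec:convex}

We now ask what the Lipschitzian sum rule implies when no unconstrained variable is available. Translate the reference point to the origin and put $K:=T(0)$. For a unit vector $b$, let $N_b$ be the set of limits of sequences $n_k\in\hN(x_k)$, where
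$$
x_k\in\O\setminus\{0\},\qquad x_k\to0,\qquad x_k/|x_k|\to b.
$$
This is the directional limiting normal cone; see \cite{Gfrerer}. By a diagonal argument, using $N(x_k)$ instead of $\hN(x_k)$ gives the same cone. Call $b$ {\it exceptional} for $v\in K$ if $\la n,v\ra>0$ for some $n\in N_b$.

\begin{lemma}\label{exc}
Suppose that the Lipschitzian sum rule holds on $\O$ at $0$. Then each $v\in K$ has at most one exceptional direction. If $b$ is that direction, then $v-\gamma b\in K$ for all small $\gamma>0$.
\end{lemma}
\begin{proof}
Let $b_1,b_2$ be exceptional for $v$, possibly equal. Take unit vectors $n_i\in N_{b_i}$ with $\la n_i,v\ra>0$, and let $x_{ik}$ be the corresponding sequences in the definition of $N_{b_i}$. Fix $0<\gamma<\min_i\la n_i,v\ra$. Define
$$
S_1(x):=\{\la v,x\ra-\gamma|x|\}\quad\mbox{for }x\in\{0\}\cup\{x_{ik}\mid i=1,2,\ k\ge1\},
$$
with $S_1(x)$ empty elsewhere, and put $S_2(x):=\gamma|x|$. The sum is the restriction of $\la v,\cdot\ra$, so $v\in D^*_\O(S_1+S_2)(0|0)(1)$. By the sum rule and \eqref{bound},
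$$
v=p+q,\qquad p\in D^*_\O S_1(0|0)(1),\qquad|q|\le\gamma.
$$
Consider a sequence \eqref{seq} generating $p$. If infinitely many of its base points are nonzero, then $\la n_i,p\ra\le0$ for some $i$. This gives $\la n_i,v\ra\le\gamma$, a contradiction.

So the base points are eventually zero, and $p\in K$. The vectors $(b_i,\la v,b_i\ra-\gamma)$ are tangent to $\gph S_1$ at the origin, whence $\la p,b_i\ra\le\la v,b_i\ra-\gamma$. Thus $\la q,b_i\ra\ge\gamma\ge|q|$, which forces $q=\gamma b_i$ for both $i$. Therefore $b_1=b_2$ and $v-\gamma b_1=p\in K$.
\end{proof}

To describe planar cones we use the following notation. Given independent unit vectors $b_1,b_2$, let $\Pi$ be the orthogonal projection onto their span $P$. Define linear forms $\xi,\eta$ on $X$ by $\Pi x=\xi(x)b_1+\eta(x)b_2$, and put $[p]:=(\la p,b_1\ra,\la p,b_2\ra)$. Let $\nu_i\in P$ be the unit vector orthogonal to $b_i$ with $\la\nu_i,b_{3-i}\ra>0$. A {\it reentrant sector} is a cone of the form
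\begin{equation}\label{sector}
\{x\in P\mid\xi(x)\le0\ \mbox{ or }\ \eta(x)\le0\}.
\end{equation}

\begin{lemma}\label{planar}
Suppose that the Lipschitzian sum rule holds on $\O$ at $0$ and that $K$ is not convex. Then $K$ is a reentrant sector. If in addition $\O$ is nearly radial at $0$, then
\begin{equation}\label{normals}
\Pi N_{b_i}\subset\R_+\nu_i\quad(i=1,2),\qquad\Pi N_b\subset\{0\}\quad(b\ne b_1,b_2).
\end{equation}
\end{lemma}
\begin{proof}
We first transfer normals from $K$ to $\O$:
\begin{equation}\label{transfer}
\mbox{if $w\ne0$ is a nearest point of $K$ to $z$, then $z-w\in N_{w/|w|}$.}
\end{equation}
Indeed, $w$ is the only nearest point of $K$ to $z':=(z+w)/2$. Choose $t_k\downarrow0$ and $x_k\in\O$ with $x_k/t_k\to w$, and let $u_k$ be a nearest point of $\O$ to $t_kz'$. The sequence $u_k/t_k$ is bounded. Its cluster points lie in $K$ and within $|z'-w|$ of $z'$, so $u_k/t_k\to w$. Since $z'-u_k/t_k\in\hN(u_k)$, we get \eqref{transfer}.

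For $v\in K$, let $E_v:=\R_+b$ if $v$ has an exceptional direction $b$, and let $E_v:=\{0\}$ otherwise. We claim that
\begin{equation}\label{flow}
\mbox{if $x,v\in K$ and the ray $x+\R_+v$ misses $E_v$, then this ray lies in $K$.}
\end{equation}
Put $\phi(t):=d(x+tv,K)$ and suppose that $\phi(t_0)=0$. For $t$ near $t_0$, all nearest points of $K$ to $x+tv$ lie outside the closed set $E_v$. The derivative formula in \eqref{der}, applied to $K$, together with \eqref{transfer} gives $\phi'(t)\le0$ for almost all such $t$. Hence $\phi$ vanishes on a right neighborhood of $t_0$. Since $\phi$ is continuous and $\phi(0)=0$, the claim follows.

Now choose $x,v\in K$ with $x+v\notin K$. These vectors are linearly independent; let $P$ be their span. By \eqref{flow}, the ray $x+\R_+v$ meets $E_v$, and it does so at a nonzero point. Hence $E_v\subset P$, and by symmetry $E_x\subset P$. If $w\in K\setminus P$ and $t>0$, two applications of \eqref{flow} give $tw+x\in K$ and then $tw+x+v\in K$. Letting $t\downarrow0$ gives a contradiction. Thus $K\subset P$.

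The component of $P\setminus K$ containing $x+v$ is an open sector of angle less than $\pi$. Let $b_1,b_2\in K$ be the unit vectors along its edges. By \eqref{transfer}, $\nu_i\in N_{b_i}$. So $b_1$ is exceptional for every point of $K$ with $\eta>0$. Lemma~\ref{exc} and the closedness of $K$ let us move any such point arbitrarily far in the direction $-b_1$ without leaving $K$. Starting from $\R_+b_2$, we obtain
$$
C:=\{x\in P\mid\xi(x)\le0\le\eta(x)\}\subset K.
$$
Symmetrically, $-C\subset K$, and $b_2$ is exceptional for the points of $-C$ with $\xi>0$. Uniqueness of exceptional directions now shows that each $n\in N_b$ satisfies
\begin{equation}\label{signs}
\la n,\cdot\ra\le0\mbox{ on }C\ \mbox{ if }b\ne b_1,\qquad\la n,\cdot\ra\le0\mbox{ on }-C\ \mbox{ if }b\ne b_2.
\end{equation}
In particular, $\Pi n=0$ for $b\ne b_1,b_2$. So only $b_1$ or $b_2$ can be exceptional for $-b_2$. Applying \eqref{flow} to $-tb_1$ with $t>0$ and to the direction $-b_2$ shows that the remaining sector $\{\xi\le0,\ \eta\le0\}$ of $P$ lies in $K$. Thus $K$ has the form \eqref{sector}.

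Finally, for $n\in N_{b_1}$, \eqref{signs} gives $\la n,b_1\ra\le0\le\la n,b_2\ra$. Near radiality gives $\la n,b_1\ra\ge0$ by \eqref{radial}. Hence $\Pi n\in\R_+\nu_1$, and the case of $b_2$ is symmetric.
\end{proof}

The remaining case is excluded by two Lipschitz functions that oscillate in opposite phase along one edge of the sector. The oscillation shrinks the set of regular subgradients of each summand at the vertex, but it cancels in the sum.

\begin{lemma}\label{osc}
If $K$ is the sector \eqref{sector} and \eqref{normals} holds, then there are Lipschitz functions $f_+,f_-\colon X\to\R$ with
$$
\partial_\O(f_++f_-)(0)\not\subset\partial_\O f_+(0)+\partial_\O f_-(0).
$$
\end{lemma}
\begin{proof}
Choose $z_j\to0$ in $\O\setminus\{0\}$ with $z_j/|z_j|\to b_1$, such that $\xi_j:=\xi(z_j)>0$ and $\ln\xi_j-\ln\xi_{j+1}\ge4$. Take a smooth function $\chi$ on $\R$ with $|\chi'|\le1$ and $\chi(\ln\xi_j)=j\pi$. Put
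$$
\omega(t):=t\cos\chi(\ln t)\quad(t>0),\qquad\omega(0):=0.
$$
Then $|\omega'|\le\sqrt2$ on $(0,\infty)$ and $\omega(\xi_j)=(-1)^j\xi_j$. Writing $\xi,\eta$ for $\xi(x),\eta(x)$, define
$$
\varphi_\pm(x):=\begin{cases}
-2\xi+\eta,&\eta\ge0,\ 2\xi\le\eta,\\
-2\xi-2\eta,&\xi\le0,\ \eta\le0,\\
\pm\omega(\xi)-2\eta,&\xi\ge0,\ 2\eta\le\xi.
\end{cases}
$$
The formulas agree on overlaps. They define Lipschitz functions on the complement of the wedge $\{\xi/2<\eta<2\xi\}$, and we extend them to Lipschitz functions on $X$. The interior of that complement contains $K\setminus\{0\}$, and hence all nonzero points of $\O$ near the origin.

Let $f_\pm:=\Lambda\la b_2,\cdot\ra+\varphi_\pm$. Since $\la b_2,\nu_1\ra>0$, we can fix $\Lambda$ so large that $\la\nabla f_\pm(x),\nu_1\ra\ge1$ whenever $\xi>0$ and $2\eta<\xi$. Outside the wedge, $\varphi_++\varphi_-$ is positively homogeneous, and it is nonnegative on $K$. Therefore $(2\Lambda b_2,-1)$ is a regular normal to $\gph(f_++f_-)|_\O$ at the origin. As $b_2\in K$, we get
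\begin{equation}\label{insum}
2\Lambda b_2\in\partial_\O(f_++f_-)(0).
\end{equation}

Put $c:=\la b_1,b_2\ra\in(-1,1)$ and
$$
\Sigma:=\big([-2,-1]\times[-2,1]\big)\cup\big([-2,\sqrt2]\times\{-2\}\big)\cup\big([-2,c]\times\{1\}\big).
$$
Since $|c|<1$, we have $\Sigma\cap(-\Sigma)=\emptyset$. In view of \eqref{insum}, it suffices to prove that
\begin{equation}\label{claim}
(r_1,r_2):=[p-\Lambda b_2]\in\Sigma\quad\mbox{for every }p\in\partial_\O f(0),\ f\in\{f_+,f_-\}.
\end{equation}
Dividing \eqref{seq} by $y_k^*\to1$ and using the Lipschitz continuity of $f$, we find $x_k\to0$ in $\O$, vectors $p_k\in T(x_k)$ with $p_k\to p$, and positive $\delta_k\to0$ such that
\begin{equation}\label{sub}
\liminf_{u\to x_k,\ u\in\O}\frac{f(u)-f(x_k)-\la p_k,u-x_k\ra}{|u-x_k|}\ge-\delta_k.
\end{equation}

Suppose first that $x_k=0$ infinitely often. Testing \eqref{sub} in the tangent directions $-b_1,-b_2,b_2$ gives $r_1\ge-2$ and $-2\le r_2\le1$. Testing it along the odd-indexed $z_j$ for $f_+$, or the even-indexed $z_j$ for $f_-$, gives $r_1\le-1$. So \eqref{claim} holds.

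Otherwise we may assume that $x_k/|x_k|\to b\in K$. By \eqref{sub}, $x_k$ locally minimizes the Lipschitz function $f-\la p_k,\cdot\ra+2\delta_k|\cdot-x_k|$ on $\O$. The usual optimality condition and sum rule \cite[Chapter~10]{RW} give
$$
p_k\in\partial f(x_k)+N(x_k)+2\delta_k\B,
$$
where $\partial f$ is the ordinary limiting subdifferential. Passing to a subsequence, we get $p=a+n$, where $n\in N_b$ and $a\in P$ is a limit of elements of $\partial f(x_k)$. Each such element is in the convex hull of limits of nearby gradients. The formulas for $\varphi_\pm$ therefore give
$$
[a-\Lambda b_2]\in\big(\{-2\}\times[-2,1]\big)\cup\big([-2,\sqrt2]\times\{-2\}\big)\subset\Sigma.
$$
This proves \eqref{claim} when $\Pi n=0$.

If $\Pi n\ne0$, then \eqref{normals} gives $b=b_i$ and $\Pi n=\lambda\nu_i$ for some $i$ and some $\lambda>0$. For large $k$, the function $f$ is continuously differentiable near $x_k$. Testing \eqref{sub} in the tangent direction $p_k$ gives $\la p_k-\nabla f(x_k),p_k\ra\le\delta_k|p_k|$. In the limit, $\la n,a+n\ra\le0$. Since $a\in P$ and $|n|\ge\lambda$, it follows that
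\begin{equation}\label{edge}
\la p,\nu_i\ra=\la a,\nu_i\ra+\lambda\le0.
\end{equation}
For $i=1$ this contradicts the choice of $\Lambda$. For $i=2$ we have $[a-\Lambda b_2]=(-2,1)$ and $\nu_2=(b_1-cb_2)/\sqrt{1-c^2}$. Thus $r_2=1$ and $r_1\ge-2$, while \eqref{edge} reads $r_1-cr_2\le0$. Hence $(r_1,r_2)\in[-2,c]\times\{1\}$, which completes the proof of \eqref{claim}.
\end{proof}

\begin{theorem}\label{convex}
Let $\O$ be closed, and let the Lipschitzian sum rule hold on $\O$ at $\ox$. Then $T(\ox;\O)$ is convex or a reentrant sector. If $\O$ is nearly radial at $\ox$, then $T(\ox;\O)$ is convex.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{planar} and \ref{osc}.
\end{proof}

For semialgebraic sets, the necessary and the sufficient conditions now differ only at finitely many points.

\begin{corollary}\label{semi}
Let $\O$ be closed and semialgebraic.

{\bf(i)} If $\O$ is Clarke regular everywhere, then the Lipschitzian sum rule holds at all its points.

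{\bf(ii)} If this rule holds at all points of $\O$, then every contingent cone to $\O$ is convex, and $\O$ is Clarke regular outside a finite set.
\end{corollary}
\begin{proof}
Since $\O$ is nearly radial, Lemma~\ref{suff} gives (i), and Theorem~\ref{convex} gives convexity in (ii). The set where $\theta>0$ is semialgebraic. Suppose that it is infinite. By semialgebraic selection and piecewise smoothness \cite{BCR}, there are a $C^1$ curve $x(s)$ in $\O$ with $x'(s)\ne0$, and continuous functions $v(s)\in T(x(s))$ and $n(s)\in N(x(s))$, such that $\la n(s),v(s)\ra>0$ on an open interval. At any point $x(s_0)$ of this curve, both directions $\pm x'(s_0)/|x'(s_0)|$ are exceptional for $v(s_0)$. This contradicts Lemma~\ref{exc}.
\end{proof}

\begin{corollary}\label{poly}
Consider any one of the three rules in Definition~{\rm\ref{rules}}.

{\bf(i)} It holds at the vertex of a closed cone if and only if the cone is convex.

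{\bf(ii)} It holds at all points of a connected finite union of convex polyhedra if and only if the union is convex.
\end{corollary}
\begin{proof}
Convex sets are regular and super-regular, so sufficiency follows from Theorem~\ref{chain} and Theorem~\ref{super} below; it is also contained in \cite{MWY}. Conversely, the sets in question are nearly radial at the relevant points. By Theorems~\ref{chain} and \ref{convex}, each rule forces the contingent cones there to be convex. This proves (i). A finite union of polyhedra coincides with $x+T(x)$ near each of its points $x$, so in (ii) the set is locally convex. A closed, connected, locally convex set is convex by the Tietze--Nakajima theorem \cite{Valentine}.
\end{proof}

In particular, all three rules fail at the origin on the complementarity set $\{x\in\R^2_+\mid x_1x_2=0\}$, on the switching set $\{x\in\R^2\mid x_1x_2=0\}$, and on every nonconvex cone of sparse vectors or low-rank matrices.

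\section{General Sum Rule and Super-Regular Sets}\label{sec:general}

Without a Lipschitz-like summand, the distances of $u$ and $u'$ from the base point are no longer controlled by $\tau$. We therefore need all short chords to be almost tangent.

\begin{theorem}\label{super}
If the closed set $\O$ is super-regular at $\ox$, then the general sum rule holds on $\O$ at $\ox$.
\end{theorem}
\begin{proof}
We use the decoupling \eqref{split}. By super-regularity, there are $\gamma_k\to0$ such that $\rho(u;u'-u)\le\gamma_k|u'-u|$ for all $u,u'\in\O$ near $x_k$. Taking $u=x_k$ and passing to tangent directions gives $\theta(x_k)\le\gamma_k$. Choose $\tau_k$ so small that $|w_{k\tau}-w_k|\le\ve_k$, the preceding chord estimate applies, and $\rho(u;x_k^*)\le\gamma_k|x_k^*|+\ve_k$. For the corresponding multiplier $p_k=(u'-u)/\tau_k$ we get
$$
\rho(u;x_k^*+p_k)\le\gamma_k(|x_k^*|+|p_k|)+\ve_k,\qquad\rho(u';-p_k)\le\gamma_k|p_k|.
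$$
Suppose that $|p_k|\to\infty$ along a subsequence. Divide these estimates and \eqref{split} by $|p_k|$, and use Lemma~\ref{dist}. Any cluster point of $p_k/|p_k|$ is then a unit vector in the intersection \eqref{QC2}, which is impossible. So $\{p_k\}$ is bounded, and \eqref{goal} holds.
\end{proof}

Super-regularity cannot be replaced by Clarke regularity, even for semialgebraic sets. The next result identifies the exact threshold within one family.

\begin{theorem}\label{horn}
Let $Q$ be a nonempty compact semialgebraic subset of a Euclidean space $E$ that is Clarke regular at all its points, and put
$$
\O_Q:=\{(t,t^2w)\in\R\times E\mid t\ge0,\ w\in Q\}.
$$
The chain rule and the Lipschitzian sum rule hold at every point of $\O_Q$. The following are equivalent:

{\bf(i)} The general sum rule holds on $\O_Q$ at the origin.

{\bf(ii)} $Q$ is convex.

{\bf(iii)} $\O_Q$ is super-regular at the origin.
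\end{theorem}
\begin{proof}
Write $\O=\O_Q$. At $x=(t,t^2w)$ with $t>0$, a smooth change of variables gives
\begin{equation}\label{horncones}
T(x)=\R(1,2tw)+\{0\}\times T(w;Q),\qquad N(x)=\{(-2t\la\mu,w\ra,\mu)\mid\mu\in N(w;Q)\}.
\end{equation}
At the origin, $T(0)=\R_+\times\{0\}$ and $N(0)=\R_-\times E$. So $\O$ is Clarke regular and semialgebraic, and the first assertion follows from Theorem~\ref{chain} and Corollary~\ref{semi}.

Let $Q$ be convex and put $R:=\max_{w\in Q}|w|$. For $x$ and $n=(-2t\la\mu,w\ra,\mu)$ as in \eqref{horncones}, and for $x'=(t',t'^2w')\in\O$, we have
$$
\la n,x'-x\ra=(t'-t)^2\la\mu,w\ra+t'^2\la\mu,w'-w\ra\le R|n|\,|x'-x|^2.
$$
The same final bound holds for $x=0$ and $n\in N(0)$. This proves (ii)$\Longrightarrow$(iii), and Theorem~\ref{super} gives (iii)$\Longrightarrow$(i).

Now let $Q$ be nonconvex. By Motzkin's theorem \cite{Valentine}, some point $z$ has two distinct nearest points $\bar w,w'$ in $Q$. The vector $\nu:=z-\bar w$ belongs to $N(\bar w;Q)$, and
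$$
\la\nu,w'-\bar w\ra=|w'-\bar w|^2/2>0.
$$
Consider the semialgebraic set $\{w\in Q\mid\nu\in N(w;Q)\}$. By regularity, $\nu$ is orthogonal to the velocity of every $C^1$ curve in this set. The set is a finite union of connected smooth manifolds \cite{BCR}, so $\la\nu,\cdot\ra$ takes only finitely many values on it. Choose a number $c$, different from all these values, with $\la\nu,\bar w\ra<c<\la\nu,w'\ra$. By compactness and the closed graph of $N(\cdot;Q)$, there is $\delta>0$ such that
$$
d(\nu,N(w;Q))\ge\delta\quad\mbox{whenever }w\in Q\mbox{ and }\la\nu,w\ra=c.
$$
At each such $w$, normalizing the projection of $\nu$ onto the convex cone $T(w;Q)$ gives a unit vector $h(w)\in T(w;Q)$ with $\la\nu,h(w)\ra\ge\delta$.

Put $Q_1:=\{w\in Q\mid\la\nu,w\ra\ge c\}$ and $Q_2:=\{\bar w\}$. Let $S_i\colon\R\times E\tto\R$ have graph $\O_{Q_i}\times\{0\}$. We claim that
\begin{equation}\label{hornD}
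\begin{aligned}
D^*_\O S_1(0|0)(0)&\subset\{(0,p)\mid\la\nu,p\ra\le-\delta|p|\},\\
D^*_\O S_2(0|0)(0)&\subset\{(0,p)\mid\la\nu,p\ra\le0\}.
\end{aligned}
\end{equation}
An element $(\alpha,p)$ of the $i$th left-hand side is a limit of vectors $(\alpha_k,p_k)\in T(x_k)\cap\hN_{\ve_k}(x_k;\O_{Q_i})$, where $x_k\to0$ and $\ve_k\to0$. If $x_k=0$, then $p_k=0$ and $0\le\alpha_k\le\ve_k$. So we may assume that $x_k=(t_k,t_k^2w_k)$ with $t_k>0$ and $w_k\in Q_i$.

Both vectors $\pm(1,2t_kw_k)$ are tangent to $\O_{Q_i}$ at $x_k$, whence $\alpha=0$. Moreover,
\begin{equation}\label{test}
p_k':=p_k-2t_k\alpha_kw_k\in T(w_k;Q),\qquad p_k'\to p,\qquad\la p_k,h\ra\le\ve_k|h|\ \mbox{ for }h\in T(w_k;Q_i).
\end{equation}
For $i=2$ we have $w_k=\bar w$, so $\la\nu,p\ra\le0$.

Let $i=1$. If $\la\nu,w_k\ra>c$ infinitely often, the choice $h=p_k'$ in \eqref{test} gives $p=0$. Otherwise $\la\nu,w_k\ra=c$ eventually, and we put $\lambda_k:=\max\{0,-\la\nu,p_k'\ra\}/\delta$. For $\lambda>\lambda_k$, the vector $p_k'+\lambda h(w_k)$ lies in $T(w_k;Q)$ and has positive inner product with $\nu$. It is therefore tangent to $Q_1$, and by closedness the same is true for $\lambda=\lambda_k$. Using this vector in \eqref{test} and passing to the limit gives
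$$
|p|^2\le|p|\max\{0,-\la\nu,p\ra\}/\delta.
$$
This proves \eqref{hornD}.

The inclusions \eqref{hornD} imply the qualification condition \eqref{QC2}. Since $Q_1\cap Q_2=\emptyset$, the graph of $S_1+S_2$ is the origin alone. So inner semicontinuity holds trivially, and $D^*_\O(S_1+S_2)(0|0)(0)=T(0)$ contains $(1,0)$. By \eqref{hornD}, this vector is not in the right-hand side of \eqref{S}. Thus (i) fails.
\end{proof}

For example, taking $Q$ to be the unit circle gives the surface $\{x\in\R^3\mid x_1\ge0,\ x_2^2+x_3^2=x_1^4\}$. It satisfies the chain rule and the Lipschitzian sum rule everywhere, but the general sum rule fails at its tip.

\section{Concluding Remarks}\label{sec:conc}

In Euclidean spaces, the convexity assumption in the chain rule of \cite{MWY} can be weakened to Clarke regularity and no further. For nearly radial sets, the same is true of the Lipschitzian sum rule once an unconstrained variable is admitted. For closed cones and for connected finite unions of polyhedra, the convexity assumption of \cite{MWY} is already optimal in all three rules.

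Several questions are not settled here. We do not know whether the finitely many irregular points allowed by Corollary~\ref{semi}(ii) can actually occur; the plane with an open cusp removed is the first case to examine. We have not shown that near radiality is needed in Lemma~\ref{suff} or in the last assertion of Theorem~\ref{convex}. For the general sum rule, we have exact criteria only for the classes in Corollary~\ref{poly} and Theorem~\ref{horn}. Finally, our characterizations use finite-dimensional compactness, and their counterparts for the weak limits of \cite{MWY} remain open.

\end{document}
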